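# Distance-to-Class Maps Are Nearly Optimal Nonlinear Projections

Claude

*Autonomous unpublished manuscript*

Suppose that $n$ points of Euclidean space are divided into $g$ classes. We determine, up to a factor $\log g$, how much a nonexpansive map into few dimensions must shrink the gaps between the classes. Recording distances to the classes loses a factor of at most $\sqrt g$. We construct data on which every map, linear or not, loses a factor of order at least $\sqrt g/\log g$, unless it uses $(\log n)/g^{O(1)}$ dimensions. For fixed $g$, this is the order of dimension that preserves all interpoint distances. For maps into $\ell_p$, $1\le p<\infty$, the optimal exponent of $g$ is $1/\max(2,p)$. The least dimension in which the loss can be bounded independently of $n$ is exactly $\lfloor g/2\rfloor$.

THE PROBLEM. A *data set* is a set $X$ of $n$ points in $\mathbb R^d$, with the Euclidean norm $|\cdot|$, partitioned into nonempty classes $C_1,\dots,C_g$. The *gap* between two classes is $\operatorname{dist}(C_i,C_j)=\min\{|x-y|:x\in C_i,\ y\in C_j\}$. Cowen and Priebe [1] proposed that dimension reduction for pattern recognition should aim only to keep the classes apart, and should be free to collapse each class. They asked how few dimensions are then needed to represent $g$ classes. To make this quantitative one must fix a scale, since otherwise the class label is a perfect one-dimensional representation.

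DEFINITION. A *projection* of $X$ into $\ell_p^s$ is any map $F:X\to\mathbb R^s$ with $\|F(x)-F(y)\|_p\le|x-y|$ for all $x,y$. It may depend arbitrarily on the points and their labels. Its *loss* is
$$\max_{i\ne j}\ \frac{\operatorname{dist}(C_i,C_j)}{\operatorname{dist}(F(C_i),F(C_j))}.$$
Let $L_p(g,s,n)$ be the supremum of the least attainable loss over all data sets, in any dimension, with $g$ classes and at most $n$ points.

The coordinates of the ADC (approximate distance clustering) maps of [1] are distances to subsets of the data. Taking these subsets to be $C_1,\dots,C_{g-1}$ and rescaling gives $L_p(g,g-1,n)\le(g-1)^{1/p}$. This map makes no use of Euclidean geometry, so one might expect to do far better.

*Distances and gaps.* The Johnson–Lindenstrauss lemma [2] preserves all distances up to a constant factor in $O(\log n)$ dimensions, and is optimal for that task [3]. Relaxing the task often removes the dependence on $n$. Distances to $g$ specified points [4], and the cost of every $g$-means clustering [5], can be preserved in $O(\log g)$ dimensions. When each class is a single point, the theorem of Bourgain [6, 7] improves the loss $\sqrt g$ to $O(\log g)$ in any metric space. It has recently been extended to unions of $g$ suitable Euclidean sets, with no restriction on dimension [8]. Lower bounds for preserving neighborhood graphs appear in [9]. None of these results determines $L_p$. Our main theorem shows that for classes of arbitrary shape the hoped-for improvement does not exist.

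THEOREM 1. *Let $1\le p<\infty$ and $q=\max(2,p)$. There is a constant $\gamma=\gamma(p)$ such that, for all $g\ge2$, $s\ge1$, and $n\ge\exp(g^\gamma s)$,*
$$L_p(g,s,n)\ \ge\ \frac{g^{1/q}}{\gamma\log g}.$$

The bound does not weaken as $s$ grows. Thus no dimension depending only on $g$, however large, improves the exponent. The following elementary companion shows that the exponent is attained.

THEOREM 2. (1) *If $s\ge\lfloor g/2\rfloor$, then $L_p(g,s,n)\le2\lfloor g/2\rfloor^{1/p}$. If $p<2$ and $s\ge g$, then $L_p(g,s,n)=O(\sqrt g)$. Both bounds hold for data in any metric space.* (2) *If $1\le s<\lfloor g/2\rfloor$, then $L_p(g,s,n)\to\infty$ as $n\to\infty$.*

For Euclidean targets the picture is as follows.

| Dimension $s$ | Worst-case loss |
|---|---|
| $s<\lfloor g/2\rfloor$ | unbounded as $n\to\infty$ |
| $\lfloor g/2\rfloor\le s\le g^{-\gamma}\log n$ | between $\sqrt g/(\gamma\log g)$ and $\sqrt{2g}$ |
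| $s$ at least a large multiple of $\log n$ | at most $2$, by [2] |

## OVERVIEW OF THE METHOD

The proof of Theorem 1 has three stages.

1. We build a Euclidean set $Y$ with many well-separated pairs of subsets, of which a low-dimensional map can keep only a few apart.
2. We show that a Lipschitz map on the product of a torus and a finite set cannot, at most scales, change which pairs it keeps apart as the point of the torus moves.
3. We attach about $g/2$ copies of $Y$ to a torus, each at its own scale. Each copy defines two classes, and the position on the torus selects which pair in $Y$ they use. Separating the classes therefore requires such a change at every scale.

The closest construction we know is the counterexample to the Lang–Plaut problem in [10]. It also colors a flat base at many scales, adds new directions at each scale, and compares parallel sheets by an energy argument, a principle going back to Laakso [11]. That argument is qualitative and ends with a packing bound that depends on the target dimension. Here each scale must give a nearly constant gain from only two classes, whatever the target dimension.

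In stage (1), Lemma 2 is a variant of the metric cotype inequality of Mendel and Naor [12], with generators sampled as in [13]. Realizing a non-Euclidean metric by distances between cosets follows [14]; see also [15]. In stage (2), the case $p<2$ is a quantitative differentiation of cuts in the spirit of [16, 17]. We need constants independent of the dimension of the torus, and obtain them from a gradient bound of Bakry and Ledoux [18]. Nonlinear functions of smoothed cuts are also used in [19].

*Conventions.* Throughout, $p$ is fixed and $q=\max(2,p)$. We write $\|\cdot\|$ for the norm of $\ell_p^s$, and $a\lesssim b$ if $a\le cb$ with $c$ depending only on $p$. Finite sets and tori carry their uniform probability measures.

For $p\le2$, the space $\ell_p^s$ embeds isometrically in $L_1$ [20], and finite $L_1$ metrics are nonnegative combinations of cuts [21]. So if $f$ takes finitely many values in $\ell_p^s$, there are finitely many $\{0,1\}$-valued functions $f_\nu$ of $f$, and weights $c_\nu\ge0$, with
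$$\|f(x)-f(y)\|=\sum_\nu c_\nu|f_\nu(x)-f_\nu(y)|\qquad(p\le2).\tag{1}$$

## A SINGLE SCALE

We start with a standard consequence of concentration of measure. For $y,y'\in Z^T$, let $d_H(y,y')$ be the fraction of coordinates in which they differ.

LEMMA 1. *Let $Z$ be finite, and let $\psi:Z^T\to\ell_p^s$ satisfy $\|\psi(y)-\psi(y')\|\le\sqrt{d_H(y,y')}$. Then $\mathbb E\|\psi-\mathbb E\psi\|\le2(s/T)^{1/4}$.*

*Proof.* A $\frac12$-net of the dual unit ball gives at most $5^s$ functionals $\ell$, of norm at most 1, with $\|x\|\le2\max_\ell\ell(x)$ for all $x$. For $\epsilon>0$ put
$$\phi_\ell(y)=\min_{y'}\Big[\ell(\psi(y'))+\frac{d_H(y,y')}{4\epsilon}\Big].$$
Since $\sqrt x\le\epsilon+x/(4\epsilon)$, we have $\ell\circ\psi-\epsilon\le\phi_\ell\le\ell\circ\psi$. Changing one coordinate changes $\phi_\ell$ by at most $1/(4\epsilon T)$. By the bounded differences inequality [22], $\phi_\ell-\mathbb E\phi_\ell$ is subgaussian with variance parameter $1/(64\epsilon^2T)$. The expected maximum of these variables is therefore at most $\sqrt{2s\log5/(64\epsilon^2T)}\le\sqrt{s/T}/(4\epsilon)$. Hence
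$$\mathbb E\|\psi-\mathbb E\psi\|\le2\epsilon+\frac{\sqrt{s/T}}{2\epsilon}.$$
Take $\epsilon=\frac12(s/T)^{1/4}$. ∎

For the rest of this section, $M$ is a positive multiple of 4, $m$ is a positive integer, $G=\mathbb Z_M^m$, and $J=\lceil8mM^{2q+1}\rceil$. For a function $f$ on $G$, write $\partial_if(z)=f(z+\frac M2e_i)-f(z)$.

DEFINITION. Weights $\lambda_1,\dots,\lambda_m\ge0$ are *spread* if $\sum_i\lambda_i\le1$ and $\max_i\lambda_i\le M^{-2q-2}$.

LEMMA 2. *There are $v_1,\dots,v_J\in\{0,1\}^m$ that generate $G$ and have the following property. If $f:G\to\ell_p^s$ satisfies $\|f(z+v_j)-f(z)\|\le\delta$ for all $z$ and $j$, then $\sum_i\lambda_i\,\mathbb E\|\partial_if\|\lesssim\delta$ for all spread weights.*

*Proof.* Choose the $v_j$ independently and uniformly. Let $Qf(z)=J^{-1}\sum_jf(z+v_j)$ and $\eta=M^{-q}$. The character of $G$ indexed by $\xi\in\mathbb Z_M^m$ is an eigenfunction of $Q$; call its eigenvalue $\omega_\xi$. If $\xi$ has $b(\xi)$ nonzero entries, then
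$$|\mathbb E\omega_\xi|=\prod_i|\cos(\pi\xi_i/M)|\le e^{-4b(\xi)/M^2}.$$
By Hoeffding's inequality, the probability that some $\omega_\xi$ is farther than $\eta$ from its mean is at most $4M^me^{-J\eta^2/4}<1$. We may therefore fix the $v_j$ so that
$$|\omega_\xi|\le e^{-4b(\xi)/M^2}+\eta\qquad\text{for all }\xi.\tag{2}$$
In particular, $|\omega_\xi|\le1-M^{-2}$ for $\xi\neq0$. No nontrivial character equals 1 on every $v_j$, so the $v_j$ generate $G$.

Consider first scalar functions. Let $t=\lceil qM^2\rceil$. The operator $Q^t-\mathbb E$ has norm at most $e^{-q}$ on $L_2(G)$ and at most 2 on $L_\infty(G)$. By the Riesz–Thorin theorem, its norm on $L_q(G)$ is at most $2e^{-2}<\frac12$. Thus, when $\mathbb Ef=0$,
$$\|f\|_{L_q}\le2\|f-Q^tf\|_{L_q}\le2t\|f-Qf\|_{L_q}.\tag{3}$$

Let $Vf(i,z)=\partial_if(z)$, where the index $i$ has mass $\lambda_i$. Then $V$ has norm at most 2 on both $L_q$ and $L_\infty$. By Parseval's identity and (2), the norm of $VQ$ on $L_2$ is at most
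$$\max_\xi\,2|\omega_\xi|\Big(\sum_{i:\,\xi_i\ne0}\lambda_i\Big)^{1/2}\le2\eta+\max_{b\ge0}\,2e^{-4b/M^2}\,\frac{\eta\sqrt b}M\le4\eta.$$
Interpolating again, its norm on $L_q$ is at most $4\eta^{2/q}=4/M^2$. Write $Vf=V(f-Qf)+VQf$ and apply (3) to get
$$\|Vf\|_{L_q}\le(2+8t/M^2)\|f-Qf\|_{L_q}\le13q\,\|f-Qf\|_{L_q}.$$
Adding a constant to $f$ changes neither side. By Jensen's inequality, every scalar $f$ therefore satisfies
$$\sum_i\lambda_i\,\mathbb E|\partial_if|^q\le\frac{(13q)^q}J\sum_j\mathbb E|f(z+v_j)-f(z)|^q.\tag{4}$$

If $p\ge2$, sum (4) over the coordinates of $f$ and use Hölder's inequality. If $p<2$, apply (4) to the functions $f_\nu$ in (1). Their absolute differences equal their squared differences, so summing with weights $c_\nu$ proves the claim. ∎

LEMMA 3. *For every $s$ there are a finite Euclidean set $Y$, permutations $\tau_1,\dots,\tau_m$ of $Y$, and subsets $Y_1,\dots,Y_m\subset Y$ such that:*

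(a) *$\log|Y|\le sJ^3M^2\log M$;*

(b) *$|Y_i|=|Y|/4$ and $\operatorname{dist}(Y_i,\tau_iY_i)\ge\frac12$ for every $i$;*

(c) *for every nonexpansive $\psi:Y\to\ell_p^s$ and all spread weights,*
$$\sum_i\lambda_i\,\mathbb E\|\psi(\tau_iy)-\psi(y)\|\lesssim M^{-1/2}.$$

*Proof.* For $a\in\mathbb Z_M$, let $|a|_M$ be its cyclic distance from 0. Send $a$ to $2^{-1/2}$ times the indicator vector of the arc $\{a,\dots,a+M/2-1\}$. The squared Euclidean distance between the images of $a$ and $a'$ is then $|a-a'|_M$.

Let $H=\mathbb Z_M^J$, with $|x|_H=\sum_j|x_j|_M$. The homomorphism $\pi:H\to G$ given by $\pi(x)=\sum_jx_jv_j$ is onto. Since $v_j\in\{0,1\}^m$,
$$|\pi(x)_i|_M\le|x|_H\qquad\text{for every }i.\tag{5}$$
Put $T=sJ^2M^2$ and $Y(z)=(\pi^{-1}(z))^T$. Let $Y=\bigcup_{z\in G}Y(z)$, with the distance
$$|y-y'|=\Big(\frac1{MT}\sum_{t=1}^T|y_t-y'_t|_H\Big)^{1/2}.$$
This distance is Euclidean by the first paragraph, and $|Y|\le M^{JT}$ gives (a).

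Let $Y_i$ be the union of the fibers $Y(z)$ with $z_i\in\{0,\dots,M/4-1\}$. Let $\tau_i$ add one fixed element of $\pi^{-1}(\frac M2e_i)$ to every $y_t$. All fibers have the same size, so $|Y_i|=|Y|/4$. If $y\in Y_i$ and $y'\in\tau_iY_i$, then (5) gives $|y_t-y'_t|_H\ge M/4$ for every $t$. This proves (b).

For (c), let $f(z)$ be the mean of $\psi$ on $Y(z)$. Adding the $j$th basis vector of $H$ to every $y_t$ maps $Y(z)$ bijectively onto $Y(z+v_j)$ and moves each point by $M^{-1/2}$. So Lemma 2 applies to $f$ with $\delta=M^{-1/2}$.

Within a fiber, $|y-y'|^2\le Jd_H(y,y')$. By Lemma 1, the mean of $\|\psi-f(z)\|$ on $Y(z)$ is at most $2\sqrt J(s/T)^{1/4}=2M^{-1/2}$. Hence
$$\mathbb E\|\psi(\tau_iy)-\psi(y)\|\le\mathbb E\|\partial_if\|+4M^{-1/2},$$
and (c) follows. ∎

## MULTIPLE SCALES

Let $\mathbb T^N=(\mathbb R/\mathbb Z)^N$, with its flat metric and its uniform measure $\mu$. In expectations, $u$ is uniform on $\mathbb T^N$ and $w$ is an independent standard Gaussian vector in $\mathbb R^N$. Write $P_\sigma f(u)=\mathbb E_wf(u+\sigma w)$.

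The next lemma bounds the set on which a Boolean function cannot be read off reliably from its smoothed version.

LEMMA 4. *Let $f:\mathbb T^N\to\{0,1\}$ be measurable, and put $\mathcal E(\sigma)=\sigma^{-1}\mathbb E|f(u+\sigma w)-f(u)|$. Let $0<\epsilon\le\frac14$, and let $R\ge\epsilon^{-2}$ be an integer. Then $\mathcal E(R\sigma)\le\mathcal E(\sigma)$, and*
$$\frac1\sigma\,\mu\big\{|f-P_\sigma f|>\tfrac12-\epsilon\big\}\le\frac2\epsilon\big(\mathcal E(\sigma)-\mathcal E(R\sigma)\big)+20\epsilon\,\mathcal E(\sigma).$$

*Proof.* The first assertion follows by dividing the step $R\sigma w$ into $R$ equal steps. For the second, we may assume that $f$ is not almost everywhere constant. Then $h=P_\sigma f$ is smooth and takes values in $(0,1)$. Since $f$ is Boolean, $\mathbb E|f-h|=\sigma\mathcal E(\sigma)$.

Let $\Phi$ be the standard normal distribution function, $\zeta=\Phi^{-1}(h)$, and $\kappa=\sqrt{2/\pi}$. For a unit vector $e$,
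$$\sigma\langle\nabla h(u),e\rangle=\mathbb E_w\big[\langle w,e\rangle f(u+\sigma w)\big]\le\Phi'(\zeta(u)),$$
because a half-space maximizes the integral of $\langle w,e\rangle$ among sets of Gaussian measure $h(u)$. Thus $|\nabla\zeta|\le1/\sigma$.

For $t\ge0$ define
$$\Psi(x)=\int_{-\infty}^x\Phi(-|y|)\,\mathbf 1_{|y|\ge t}\,dy,\qquad I_t=\mathbb E\big[\Phi(-|\zeta|)\,\mathbf 1_{|\zeta|\ge t}\big].$$
The integral of $\Phi(-|y|)$ over the line is $\kappa$, so $\Psi(\infty)\ge\kappa-t$. Also $\Phi(-|y|)\le\frac12e^{-y^2/2}=\Phi'(y)/\kappa$. Considering $f=0$ and $f=1$ separately, we see that $b=\Psi\circ\zeta$ satisfies
$$|\Psi(\infty)f-b|\le|f-h|/\kappa.$$

The function $b$ is Lipschitz, with $\mathbb E|\nabla b|\le I_t/\sigma$. Integrating along segments and using translation invariance,
$$\mathbb E|b(u+R\sigma w)-b(u)|\le R\sigma\,\mathbb E|\langle\nabla b(u),w\rangle|\le R\kappa I_t.$$
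The last two displays give
$$(\kappa-t)R\sigma\,\mathcal E(R\sigma)\le R\kappa I_t+\frac{2\sigma}\kappa\,\mathcal E(\sigma).$$
Put $D=\mathcal E(\sigma)-\mathcal E(R\sigma)+\pi\epsilon^2\mathcal E(\sigma)$. Dividing by $R\kappa$ and rearranging, we obtain
$$\mathbb E\big[\,|f-h|-\Phi(-|\zeta|)\mathbf 1_{|\zeta|\ge t}\big]\le\sigma\Big(D+\frac t\kappa\,\mathcal E(\sigma)\Big).\tag{6}$$
The integrand is nonnegative, since $\Phi(-|\zeta|)=\min(h,1-h)$.

Where $|f-h|\ge\frac12+\epsilon$, the integrand for $t=0$ is at least $2\epsilon$. This set therefore has measure at most $\sigma D/(2\epsilon)$.

Where $\frac12-\epsilon<|f-h|<\frac12+\epsilon$, we have $|h-\frac12|<\epsilon$. Concavity and $\Phi(\frac34)>\frac34$ give $\Phi(3\epsilon)\ge\frac12+\epsilon$, so $|\zeta|<3\epsilon$ there. The integrand for $t=3\epsilon$ is then at least $\frac14$, and this set has measure at most $4\sigma D+12\sigma\epsilon\,\mathcal E(\sigma)/\kappa$.

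Add the two bounds, using $4\le1/\epsilon$ and $3\pi/2+12/\kappa<20$. ∎

Now let $K\ge16$ be an integer, let $R$ be the power of two with $K\le R<2K$, and put $\sigma_r=R^{-r}$. Let $Z$ be a finite set. For $1\le r\le K$, let $\theta_{r,u}$ be a permutation of $Z$ that depends measurably on $u\in\mathbb T^N$.

DEFINITION. For a measurable $f:\mathbb T^N\times Z\to\ell_p^s$ with finitely many values, and $z$ uniform on $Z$, set
$$\begin{aligned}
\alpha_r&=\sigma_r^{-1}\,\mathbb E\|f(u,\theta_{r,u}z)-f(u,z)\|,\\
\beta_r&=\sigma_r^{-1}\,\mathbb E\|f(u+\sigma_rw,\theta_{r,u}z)-f(u+\sigma_rw,z)\|,\\
a&=\sigma_K^{-1}\big(\mathbb E\|f(u+\sigma_Kw,z)-f(u,z)\|^q\big)^{1/q}.
\end{aligned}$$

Thus $\alpha_r$ measures how well the pairs selected at $u$ are separated at $u$, while $\beta_r$ measures the same pairs at a nearby point.

LEMMA 5. *For every such $f$,*
$$\sum_{r=1}^K\alpha_r\le44\,K^{1-1/q}\,a+\sqrt K\sum_{r=1}^K\beta_r.$$

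*Proof.* Let $P_\sigma$ act on the variable $u$, and put $h_r=P_{\sigma_r}f$. Jensen's inequality gives
$$\mathbb E\|h_r(u,\theta_{r,u}z)-h_r(u,z)\|\le\sigma_r\beta_r.\tag{7}$$
Note also that $(u,z)\mapsto(u,\theta_{r,u}z)$ preserves measure.

*The case $p\ge2$.* Put $\mathcal E_p(\sigma)=\sigma^{-p}\,\mathbb E\|f(u+\sigma w,z)-f(u,z)\|^p$. Apply Clarkson's inequality
$$\Big\|\frac{x+y}2\Big\|^p+\Big\|\frac{x-y}2\Big\|^p\le\frac{\|x\|^p+\|y\|^p}2$$
to $x=f(u+\sigma w,z)-f(u,z)$ and $y=f(u,z)-f(u-\sigma w,z)$. Since $\mathbb E_w(x-y)/2=P_\sigma f-f$, taking expectations gives
$$\sigma^{-p}\,\mathbb E\|f-P_\sigma f\|^p\le\mathcal E_p(\sigma)-\mathcal E_p(2\sigma).$$
Summing over the powers of two in $[\sigma_K,1]$, we find $\sum_r\sigma_r^{-p}\,\mathbb E\|f-h_r\|^p\le a^p$. By (7), $\alpha_r\le\beta_r+2\sigma_r^{-1}\mathbb E\|f-h_r\|$. Hölder's inequality finishes this case.

*The case $p<2$.* We prove the stronger statement with $a$ replaced by
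$$a_1=\sigma_K^{-1}\,\mathbb E\|f(u+\sigma_Kw,z)-f(u,z)\|\le a.$$
That statement is linear in the distances, so by (1) we may assume that $f$ is $\{0,1\}$-valued.

Take $\epsilon=K^{-1/2}$, and let $W_r\subset\mathbb T^N\times Z$ be the set where $|f-h_r|>\frac12-\epsilon$. Apply Lemma 4 for each $z$ and each $\sigma_r$. Because $R\sigma_r=\sigma_{r-1}$, the differences telescope, and
$$\sum_r\sigma_r^{-1}\Pr(W_r)\le(2/\epsilon+20K\epsilon)\,a_1=22\sqrt K\,a_1.$$
If $f$ differs at two points outside $W_r$, then $h_r$ differs there by at least $2\epsilon$. So (7) gives
$$\alpha_r\le2\sigma_r^{-1}\Pr(W_r)+\frac{\beta_r}{2\epsilon}.$$
Sum over $r$. ∎

## THE CONSTRUCTION

We need many small, well-separated regions that together fill a fixed fraction of the torus. A standard ball-carving argument provides them.

LEMMA 6. *Let $N\ge2$ and $m=4^N/8$. There are sets $S_1,\dots,S_m\subset\mathbb T^N$, each a union of half-open cubes of the grid of mesh $1/(68N)$, such that:*

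(a) *points of different $S_i$ are at distance at least $1/(34\sqrt N)$;*

(b) *$\sum_i\mu(S_i)\ge\frac1{16}$;*

(c) *$\Pr_w[x+w\in S_i]\le2^{-N}$ for every $i$ and every $x\in\mathbb T^N$.*

*Proof.* Choose $\rho$ so that balls of radius $\rho$ in $\mathbb T^N$ have measure $4^{-N}$. A Euclidean ball of radius $\rho$ has volume at most $(2\pi e/N)^{N/2}\rho^N$, so $\rho\ge\sqrt N/17$. A ball in the torus has the measure of a centered Euclidean ball intersected with $[-\frac12,\frac12]^N$. By dilation, balls of radius $\rho'=(1+1/N)\rho$ have measure at most $e4^{-N}$.

Choose $x_1,\dots,x_m$ independently and uniformly, and let
$$S'_i=B(x_i,\rho)\setminus\bigcup_{j\ne i}B(x_j,\rho').$$
The expected total measure of these sets is at least $\frac18(1-\frac e8)\ge\frac1{16}$. Fix centers for which the total is at least $\frac1{16}$. Points of different $S'_i$ are at distance at least $\rho/N$.

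Let $S_i$ be the union of the grid cubes that meet $S'_i$. Each cube has diameter at most $\rho/(4N)$. This gives (a) and (b), and also $S_i\subset B(x_i,\rho')$. A standard Gaussian reduced modulo 1 has density at most $1+2\sum_{j\ge1}e^{-2\pi^2j^2}<1.01$. The probability in (c) is therefore at most $1.01^Ne4^{-N}\le2^{-N}$. ∎

*Proof of Theorem 1.* Every projection has loss at least 1. By increasing $\gamma$, we may therefore assume that $K=\lfloor(g-1)/2\rfloor\ge16$. Take $R$ and $\sigma_r$ as in the previous section, and put
$$M=4K^2,\qquad N=\lceil(2q+2)\log_2M\rceil,\qquad m=4^N/8.$$
Let $Y,Y_i,\tau_i$ be given by Lemma 3, and $S_i$ by Lemma 6.

*The data.* Set $S_{r,i}=\{u\in\mathbb T^N:R^ru\in S_i\}$. For fixed $r$, these sets have total measure at least $\frac1{16}$, and points of different sets are at distance at least $\sigma_r/(34\sqrt N)$.

Let $U\subset\mathbb T^N$ be the grid of mesh $\sigma_K/(68N)$, and let $[u]\in U$ be the lower corner of the grid cube containing $u$. Each $S_{r,i}$ is a union of these cubes, so $u\in S_{r,i}$ if and only if $[u]\in S_{r,i}$.

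The map $\iota(u)=\frac1{2\pi}(\cos2\pi u_j,\sin2\pi u_j)_{j\le N}$ multiplies every distance in $\mathbb T^N$ by a factor between $2/\pi$ and 1. We regard $X_0=U\times Y^K$ as a Euclidean set through
$$(u,y_1,\dots,y_K)\mapsto(\iota(u),\sigma_1y_1,\dots,\sigma_Ky_K).$$
For $1\le r\le K$, define subsets of $X_0$ by
$$A_r=\bigcup_i\{u\in S_{r,i},\ y_r\in Y_i\},\qquad B_r=\bigcup_i\{u\in S_{r,i},\ y_r\in\tau_iY_i\}.$$
Then $|A_r|\ge|X_0|/64$. A point of $A_r$ and a point of $B_r$ with the same index $i$ are at least $\sigma_r/2$ apart in the coordinate $y_r$. If their indices differ, they are at least $\frac2\pi\cdot\sigma_r/(34\sqrt N)$ apart in the coordinate $u$. Hence
$$\operatorname{dist}(A_r,B_r)\ge\frac{\sigma_r}{54\sqrt N}.\tag{8}$$

Let $E_1,\dots,E_g$ be the list $A_1,B_1,\dots,A_K,B_K$, followed by one or two copies of $X_0$. To make these sets disjoint, add $g$ coordinates and define
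$$C_j=E_j\times\{\delta e_j\},\qquad\delta=\sigma_K/K.$$
The data set has at most $g(68NR^K)^N|Y|^K$ points. Each of $K,R,M,N,m,J$ is bounded by a power of $g$ that depends only on $p$. By Lemma 3(a), the number of points is at most $\exp(g^\gamma s)$ for a suitable $\gamma$.

*The loss.* Let $F$ be any projection of the data into $\ell_p^s$. The map $F_0(x)=F(x,\delta e_g)$ is nonexpansive on $X_0$, and
$$\|F(x,\delta e_j)-F_0(x)\|\le\sqrt2\,\delta\qquad(x\in E_j).\tag{9}$$
We apply Lemma 5 with $Z=Y^K$ and $f(u,y)=F_0([u],y)$. If $u\in S_{r,i}$, let $\theta_{r,u}$ be the permutation $\tau_{r,i}$ that applies $\tau_i$ to $y_r$ and fixes the other coordinates. If $u$ lies in no $S_{r,i}$, let $\theta_{r,u}$ be the identity.

Rounding moves a point of the torus by at most $\sigma_K/2$, so
$$a\le\big(\mathbb E(|w|+1)^q\big)^{1/q}\lesssim\sqrt N.$$

The pair $(u,u+\sigma_rw)$ is exchangeable. Therefore
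$$\beta_r=\sigma_r^{-1}\,\mathbb E\sum_i\lambda_i(u)\,\|f(u,\tau_{r,i}y)-f(u,y)\|,$$
where
$$\lambda_i(u)=\Pr_w[u+\sigma_rw\in S_{r,i}]=\Pr_w[R^ru+w\in S_i].$$
These weights are spread, because the $S_i$ are disjoint and $2^{-N}\le M^{-2q-2}$. With $u$ and the other coordinates fixed, $y_r\mapsto\sigma_r^{-1}f(u,y)$ is nonexpansive on $Y$. Lemma 3(c) now gives $\beta_r\lesssim1/K$.

By Lemma 5, some $r$ satisfies
$$\alpha_r\lesssim\sqrt N\,K^{-1/q}+K^{-1/2}\lesssim\sqrt N\,K^{-1/q}.$$
The map $(u,y)\mapsto(u,\theta_{r,u}y)$ is a bijection from $A_r$ onto $B_r$, and so it matches $C_{2r-1}$ with $C_{2r}$. By (9), the mean distance between the images under $F$ of matched points is at most
$$64\sigma_r\alpha_r+2\sqrt2\,\delta\ \lesssim\ \sigma_r\sqrt N\,K^{-1/q}.\tag{10}$$
Comparing (8) with (10), the loss of $F$ is at least a constant multiple of $K^{1/q}/N$. Since $K\ge g/3$ and $N\lesssim\log g$, the theorem follows. ∎

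## EXAMPLES AND CONSEQUENCES

*Outliers.* The estimate (10) is an average over a perfect matching. Suppose that, after projecting, we may discard any third of each class. At least a third of the matched pairs survive, and one of them has image distance at most three times the mean. The remaining gap is thus still smaller than the original one by a factor of order at least $g^{1/q}/\log g$.

*Other norms on the data.* By Dvoretzky's theorem [20], every infinite-dimensional normed space contains a copy of our data set with distortion at most 2. The lower bound therefore holds for data in any such space, with an extra factor of 2, and Theorem 2(1) holds there as well. The optimal exponent is the same for all these spaces. It depends only on the norm of the target.

*Factorization.* A linear map from Hilbert space into $\ell_\infty^g$ factors through $\ell_2^g$ with no increase in norm. For Lipschitz maps this fails by nearly the largest possible factor, which is $\sqrt g$.

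COROLLARY. *For every $g\ge2$ there is a 1-Lipschitz map $\phi:\ell_2\to\ell_\infty^g$ such that every factorization $\phi=\psi\circ F$ through a finite-dimensional Euclidean space satisfies*
$$\operatorname{Lip}(\psi)\operatorname{Lip}(F)\ge\frac{\sqrt g}{\gamma(2)\log g}.$$

*Proof.* Place the data sets of Theorem 1, for $p=2$ and $s=1,2,\dots$, in $\ell_2$, so that the distance between any two exceeds both of their diameters. Let $\phi_i$ be the distance to the union of their $i$th classes. Suppose that $F$ maps into $\ell_2^s$. For $x\in C_i$ and $y\in C_j$ in the $s$th data set,
$$\operatorname{Lip}(\psi)\,|F(x)-F(y)|\ge\phi_i(y)-\phi_i(x)\ge\operatorname{dist}(C_i,C_j).$$
So $F/\operatorname{Lip}(F)$ is a projection of that set with loss at most $\operatorname{Lip}(\psi)\operatorname{Lip}(F)$. ∎

## THE NUMBER OF COORDINATES

We now prove the upper bounds. The idea of treating two classes per coordinate comes from Roberts's bound on the boxicity of a graph [23].

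*Proof of Theorem 2.* (1) Among the classes not yet removed, choose two, $C$ and $C'$, with the largest gap $\Delta$. Define, on all of $X$,
$$f(x)=\big(\tfrac\Delta2-\operatorname{dist}(x,C')\big)_+-\big(\tfrac\Delta2-\operatorname{dist}(x,C)\big)_+.$$
Each term is 1-Lipschitz, and at most one is nonzero at any point. If $f(x)<0<f(y)$, then
$$f(y)-f(x)=\Delta-\operatorname{dist}(x,C)-\operatorname{dist}(y,C')\le\operatorname{dist}(x,y).$$
So $f$ is 1-Lipschitz. It equals $-\Delta/2$ on $C$. On any other remaining class $C''$,
$$f+\Delta/2\ge\min\big(\operatorname{dist}(C,C''),\Delta/2\big)\ge\tfrac12\operatorname{dist}(C,C'').$$
The symmetric statement holds for $C'$.

Remove $C$ and $C'$ and repeat. After $m=\lfloor g/2\rfloor$ steps, every gap is preserved within a factor of 2 by some coordinate. Dividing the resulting map by $m^{1/p}$ proves the first bound.

By Kashin's theorem [24], $\mathbb R^{2m}$ has an $m$-dimensional subspace on which the normalized $\ell_1$ and $\ell_2$ norms agree up to an absolute constant. The same then holds for every normalized $\ell_p$ norm with $1\le p\le2$. Composing our map for $p=2$ with this embedding proves the second bound.

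(2) Fix $\delta>0$, and again let $m=\lfloor g/2\rfloor$. From the relative interior of each facet of $[-1,1]^m$, take a finite $\delta$-dense set as a class. If $g$ is odd, add the origin as one more class.

Given a projection into $\ell_p^s$, extend each coordinate to a 1-Lipschitz function on $\mathbb R^m$. The extended map $F$ is $s$-Lipschitz. Since $s\le m-1$, the Borsuk–Ulam theorem gives a point $x$ on the boundary of the cube with $F(x)=F(-x)$. Two opposite classes, whose gap is at least 2, thus have images within $2s\delta$ of each other. The loss is at least $1/(s\delta)$, and $\delta$ was arbitrary. ∎

Cowen and Priebe work with two conditions under which a class has a short description. We state them for witnesses of size at most $k$.

DEFINITION [1]. A class $C$ is *$k$-clusterable* if some $D\subset C$ with $1\le|D|\le k$ satisfies
$$2\max_{x\in C}\operatorname{dist}(x,D)<\min_{y\in X\setminus C}\operatorname{dist}(y,D).$$
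It is *$k$-separable* if this holds without the factor 2.

The two conditions behave very differently under dimension reduction.

THEOREM 3. (1) *If every class is $k$-clusterable, there is a projection into $\ell_2^s$ with $s=O(\log(gk))$ and loss less than 17.* (2) *Theorem 1 remains true for data sets in which every class is 1-separable.*

*Proof.* (1) Let $D_i$ be a witness for $C_i$, and put $\rho_i=\max_{x\in C_i}\operatorname{dist}(x,D_i)$. By [2], there is a nonexpansive map of $\bigcup_iD_i$ into $O(\log(gk))$ dimensions that shrinks distances by at most a factor of 2. Extend it to a nonexpansive map $F_1$ on $X$ by Kirszbraun's theorem [20]. Choose unit vectors $b_1,\dots,b_g$ in $O(\log g)$ dimensions with pairwise inner products at most $\frac12$, and let $F_2=\rho_ib_i$ on $C_i$.

Let $x\in C_i$ and $y\in C_j$ with $i\ne j$, and put $\rho=\max(\rho_i,\rho_j)$. Clusterability gives $|x-y|>\rho$. Moreover,
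$$\tfrac{\sqrt3}2\rho\le|F_2(x)-F_2(y)|\le2\rho,\qquad|F_1(x)-F_1(y)|\ge\tfrac12|x-y|-3\rho,$$
where the last bound comes from comparing $x$ and $y$ with their nearest points in $D_i$ and $D_j$. So $F=(F_1,F_2)$ is $\sqrt5$-Lipschitz, and the Cauchy–Schwarz inequality gives $|x-y|\le\sqrt{52}\,|F(x)-F(y)|$. The projection $F/\sqrt5$ has loss at most $\sqrt{260}<17$.

(2) For small $g$, use one-point classes. Otherwise, in the construction for Theorem 1, add the point $c_j=(0,\Lambda e_j)$ to $C_j$. We have
$$|c_j-(x,\delta e_i)|^2=|x|^2+\Lambda^2+\delta^2-2\Lambda\delta\,\mathbf 1_{i=j},\qquad|c_j-c_i|^2=2\Lambda^2\quad(i\ne j).$$
For large $\Lambda$, the set $\{c_j\}$ witnesses that $C_j$ is 1-separable, and no gap changes. Any projection restricts to the original points, so the lower bound persists. The $g$ extra points are absorbed by increasing $\gamma$. ∎

Every class of an $n$-point data set is $n$-clusterable, with itself as witness. Hence, for any prescribed loss and any sufficiently large fixed $g$, Theorem 1 shows that the order $\log k$ in part (1) is necessary.

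## DISCUSSION

Preserving only class separation does remove the dependence of the dimension on $n$, as Cowen and Priebe proposed. In the worst case it does so only when a loss of $g^{1/2-o(1)}$ is acceptable. Their distance-to-subset maps already achieve that loss up to a logarithm, and do the same for every $\ell_p$ target with $p\ge2$.

A factor of $\log g$ remains between our bounds. It comes from the dimension of the torus, which must hold polynomially many regions within reach of one Gaussian step. We do not know which bound is closer to the truth. We have made no attempt to minimize $\gamma$, so the transition between dimensions $g^{-\gamma}\log n$ and $\log n$ is also undetermined.

The hard data set has gaps on about $g/2$ different scales, and its classes are far from convex. It rules out a general guarantee, but does not predict the loss on any particular data set. Theorem 3 gives one natural condition that avoids the obstruction and a very similar one that does not. Characterizing the data that avoid it remains open.
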